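# A sharp lower bound for partially linear estimation using sliced inverse regression under Student and slash errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoshida (2016) estimates the nonparametric component of a partial linear model by reducing $K$ basis functions with sliced inverse regression and fitting the reduced predictors with a possibly robust loss. We determine the least in-sample squared error that this reduction permits under Student or slash errors. We assume that $n^a\le K\le n^{1-a}$ for some $a>0$, that the pilot slope is $\sqrt n$-consistent, and that the design and basis satisfy mild conditions. We also require the slices to be large, which forces their number to be $o(K/\log n)$. Then, for every number of directions and every loss, the error is at least $(1-o_P(1))\sigma_n^2K/n$. For Student errors with finite variance, $\sigma_n^2$ tends to that variance. For Cauchy errors $\sigma_n^2\sim(4/\pi^2)\log\log n$, and for slash errors $\sigma_n^2\sim2\{\log(n/K)/(\pi\log\log n)\}^{1/2}$. The constants are exact when the regression function lies in the span of the basis and the slices are balanced and polynomially many. For infinite-variance errors, under a further leverage condition, median regression on the reduced predictors attains the bound, while median regression without reduction has error $O_P(K/n)$.

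**Mathematics Subject Classification.** 62G08, 62G20, 62G35.

**Keywords and phrases.** Analytic continuation, lower bound, partial linear model, robust regression, sliced inverse regression.

## 1. Introduction

Consider the partial linear model
$$Y=\boldsymbol X^T\boldsymbol\beta+g(\boldsymbol Z)+\varepsilon, \tag{1.1}$$
where $g$ includes the intercept and is represented by about $K$ basis functions. Yoshida [18] applies sliced inverse regression (SIR, [12]) to the basis functions, with the partial residual $Y-\boldsymbol X^T\boldsymbol b$ as the response. He keeps $d\ll K$ directions and estimates their coefficients by M-estimation. The method is meant to have less variance than the fit on the whole basis, and to cope with heavy tails through the choice of loss. His simulations include $t_3$ and slash errors. His theory keeps $K$ fixed and assumes the linearity condition, so it does not say how the error depends on $K$.

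Much is known about SIR as an estimator of a subspace. Duan and Li [7] studied its efficiency in fixed dimension, and Lin *et al.* [14] its consistency in growing dimension. Minimax lower bounds for the central space were proved by Lin *et al.* [13] and Huang *et al.* [8], who showed that SIR or its variants attain them in various regimes. Such bounds hold for all estimators, so they cannot separate SIR from direct M-estimation. For nonlinear features, see Lee *et al.* [11] and the recent upper bounds of Choi *et al.* [5]. We know of no lower bound for the regression error of a robust fit that follows SIR.

This paper gives such a bound, with its exact constant, for Student and slash errors. Under the assumptions of Section 3, the chief restriction being that there are far fewer slices than basis functions, every linear combination of the SIR predictors has squared error at least
$$(1-o_P(1))\,\frac Kn\,E\big[\varepsilon^2\,1\{|\varepsilon|\le M_n\}\big], \tag{1.2}$$
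with an explicit $M_n\to\infty$. When the error variance is finite, no loss improves asymptotically on ordinary least squares. When it is infinite, no loss gives the rate $K/n$. Theorem 3.2 gives conditions under which (1.2) is attained.

The reason is as follows. A combination of SIR predictors is the least squares fit to a transformed residual $h(Y-\boldsymbol X^T\boldsymbol b)$, as observed by Chen and Li [4]. We show that it can be accurate only if $Eh(t+\varepsilon)$ is very close to $t$ on the range of $g$. The function $t\mapsto Eh(t+\varepsilon)$ is analytic, so it must stay close to $t$ up to a distance $M_n$. Hence $h$ cannot downweight errors smaller than $M_n$.

Several ingredients have precedents. Barankin [1] characterized the least variance of an unbiased estimator by duality. Doss and Sethuraman [6] showed that the variance must diverge as the bias vanishes when no unbiased estimator exists. Polyanskiy and Wu [15] combined duality with complex analysis to evaluate bias–variance trade-offs in other models. The loss of accuracy in analytic continuation was quantified by Trefethen [17] for a strip and by Batenkov *et al.* [2] for entire functions. Our contributions are the exact trade-off for the Student and slash families, and a risk expansion that transfers it to SIR uniformly over data-dependent slices and slopes.

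Section 2 describes the estimators, and Section 3 states the results. Section 4 evaluates the bound and checks its assumptions for the thin plate spline basis. Section 5 discusses limitations. The proofs are in the Appendix.

## 2. Estimation

We observe $Y_i=\boldsymbol x_i^T\boldsymbol\beta+t_i+\varepsilon_i$, $i=1,\dots,n$, where $t_i=g(\boldsymbol z_i)$ and $\boldsymbol\beta\in\mathbb R^p$ with $p$ fixed. The design is deterministic, and both it and $g$ may depend on $n$. Random designs are treated by conditioning. The errors are i.i.d. with density $f$, which is either the Student density with $\nu>0$ degrees of freedom or the slash density
$$f(y)=\frac{1-e^{-y^2/2}}{\sqrt{2\pi}\,y^2}.$$
In the slash case we put $\nu=1$, its tail index.

Let $\mathcal V\subset\mathbb R^n$ be spanned by the constant vector $\mathbf 1$ and the basis functions evaluated at the $\boldsymbol z_i$. Let $K=\dim\mathcal V$, let $P$ be the orthogonal projection onto $\mathcal V$, and let $\ell=\max_iP_{ii}$, so that $K/n\le\ell\le1$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_n=n^{-1/2}\|\cdot\|$. Functions act on vectors coordinatewise.

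Put $R_i(\boldsymbol b)=Y_i-\boldsymbol x_i^T\boldsymbol b$, and let $\mathcal S$ be a partition of $\mathbb R$ into intervals, called slices. Given an integer $H=H_n$, we call $(\boldsymbol b,\mathcal S)$ *admissible* if
$$\|\boldsymbol b-\boldsymbol\beta\|\le n^{-1/2}\log n$$
and each slice contains at least $n/(2H)$ of the $R_i(\boldsymbol b)$. We call it *balanced* if, in addition, each slice contains at most $2n/H$ of them.

Let $\Phi$ be the centered matrix of basis functions, and let $W$ be the projection onto vectors that are constant within slices. The SIR directions solve $\Phi^TW\Phi\boldsymbol\theta=\lambda\Phi^T\Phi\boldsymbol\theta$. As usual, only directions with $\lambda>0$ are used. With $P_0=P-\mathbf 1\mathbf 1^T/n$, the corresponding predictors $\Phi\boldsymbol\theta$ span the range of $P_0WP_0$, which equals the range of $P_0W$. Together with the intercept, they therefore span
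$$\mathcal W(\boldsymbol b,\mathcal S)=\{P\,h(\boldsymbol R(\boldsymbol b)):\ h\text{ is constant on each slice}\}.$$
Whatever the number of directions and the loss, the fitted nonparametric component lies in this space. Its squared error is thus at least
$$L(\boldsymbol b,\mathcal S)=\min_{\boldsymbol w\in\mathcal W(\boldsymbol b,\mathcal S)}\|\boldsymbol w-\boldsymbol t\|_n^2 .$$

**Remark 2.1.** Our bounds are uniform over admissible pairs, so the slope, the slices, the directions and the loss may all be chosen from the data. In particular, they apply to every step of the alternating algorithm of [18] that starts from a $\sqrt n$-consistent slope, as in Assumption B of that paper, and uses admissible slices.

## 3. Theoretical result

Write $\|F\|_{C^N}=\max_{j\le N}\sup|F^{(j)}|$.

**Assumptions A.** There are constants $a,c_0,\kappa>0$ and a compact interval $T$ of positive length such that the following hold.

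A1. $n^a\le K\le n^{1-a}$ and $\max_i\|\boldsymbol x_i\|=O(\log n)$.

A2. All $t_i$ lie in $T$, and every interval $J\subset T$ of length $|J|\ge n^{-a}$ contains at least $c_0n|J|^\kappa$ of them.

A3. $\|(I-P)F(\boldsymbol t)\|_n\le n^{-a}\|F\|_{C^1}$ for every $F\in C^1(T)$.

**Assumption B.** $H\log n+\ell H^3\log^2n=o(K)$.

Assumption A2 excludes a constant $g$, and A3 asks only for some polynomial rate of approximation. Assumption B holds for every design if $H^3\log^2n=o(K)$. If $\ell=O(K/n)$, it reduces to $H\log n=o(K)$ and $H^3\log^2n=o(n)$.

Define
$$M_n=\begin{cases}\dfrac{2\sqrt\nu}{\pi}\log\log n,&\text{Student errors},\\[2mm] \left\{\dfrac{2\log(n/K)}{\log\log n}\right\}^{1/2},&\text{slash errors},\end{cases}$$
and put
$$V(M)=\int_{-M}^My^2f(y)\,dy,\qquad \sigma_n^2=V(M_n).$$

**Theorem 3.1.** *Under Assumptions* A *and* B*, for every $\eta>0$, with probability tending to one,*
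$$L(\boldsymbol b,\mathcal S)\ge(1-\eta)\,\sigma_n^2\,\frac Kn\qquad\text{for all admissible }(\boldsymbol b,\mathcal S).$$

**Theorem 3.2.** *Suppose that Assumptions* A *and* B *hold, that $\boldsymbol t\in\mathcal V$, and that $H\ge n^a$. The following hold uniformly over balanced pairs.*

(i) $L(\boldsymbol b,\mathcal S)=(1+o_P(1))\,\sigma_n^2K/n$.

(ii) *Suppose also that $\nu\le2$ and $\ell K\log n\to0$. Let $\hat{\boldsymbol g}$ and $\tilde{\boldsymbol g}$ minimize $\sum_i|R_i(\boldsymbol b)-w_i|$ over $\boldsymbol w\in\mathcal W(\boldsymbol b,\mathcal S)$ and over $\boldsymbol w\in\mathcal V$, respectively. Then*
$$\|\hat{\boldsymbol g}-\boldsymbol t\|_n^2=(1+o_P(1))\,\sigma_n^2\frac Kn,\qquad \|\tilde{\boldsymbol g}-\boldsymbol t\|_n^2=O_P\Big(\frac Kn\Big).$$

In (ii), $\hat{\boldsymbol g}$ is the median regression step of [18] with all SIR directions retained, and $\sigma_n^2\to\infty$. The reduction therefore multiplies the error by an unbounded factor.

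The theorems rest on two propositions. Subtracting a constant from $Y$ and $g$, we may take $T=[-A,A]$. Put $T'=[-A-1,A+1]$ and
$$\|h\|_f^2=\int h^2f,\qquad u_h(t)=Eh(t+\varepsilon),\qquad v_h(t)=\operatorname{Var}h(t+\varepsilon).$$
Given $\boldsymbol b$, let $\tau_i=t_i+\boldsymbol x_i^T(\boldsymbol\beta-\boldsymbol b)$, so that $R_i(\boldsymbol b)=\tau_i+\varepsilon_i$. Define
$$\mathcal Q(h,\boldsymbol b)=\|P\{u_h(\boldsymbol\tau)-\boldsymbol t\}\|^2+\sum_{i=1}^nP_{ii}\,v_h(\tau_i).$$

**Proposition 3.3.** *Under Assumptions* A *and* B*,*
$$\|P\{h(\boldsymbol R(\boldsymbol b))-\boldsymbol t\}\|^2=(1+o_P(1))\,\mathcal Q(h,\boldsymbol b),$$
*uniformly over admissible $(\boldsymbol b,\mathcal S)$ and all $h$ that are constant on the slices of $\mathcal S$.*

The second proposition concerns a single observation from a location family. Put $\gamma=K/n$ and $\iota_M(y)=y\,1\{|y|\le M\}$.

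**Proposition 3.4.** *Suppose that $n^a\le K\le n^{1-a}$.*

(a) *If $\|h_n\|_f=O(\sigma_n)$ and $\sup_{t\in T}|u_{h_n}(t)-t|\le\gamma^{1/2-o(1)}$, then $\inf_{t\in T'}v_{h_n}(t)\ge(1-o(1))\sigma_n^2$.*

(b) *There are $h_n$ with $\sup_{t\in T}|u_{h_n}(t)-t|=o(\gamma^{1/2})$ and $\|h_n-\iota_{M_n}\|_f=o(\sigma_n)$.*

**Remark 3.5.** Theorem 3.1 is not a worst-case statement. It holds at every $g$ satisfying Assumptions A, and it does not use the linearity condition.

**Remark 3.6.** Heavy tails alone do not cause the divergence in Proposition 3.4(a). Let $f$ be symmetric stable of index $\alpha<1$, and take $\alpha'\in(\alpha,1)$. There is a compactly supported Gevrey function $U$ with $U(t)=t$ on $T$ and $|\hat U(\xi)|\le Ce^{-c|\xi|^{\alpha'}}$. The inverse Fourier transform of $\hat U/\hat f$ is then bounded and exactly unbiased on $T$.

## 4. Example

### 4.1. Error distributions

Integrating the tails of $f$ gives the following values.

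| Error | $\sigma_n^2$ |
|---|---|
| $t_\nu$, $\nu>2$ | $\to\nu/(\nu-2)$ |
| $t_2$ | $\sim2\log\log\log n$ |
| $t_\nu$, $\nu<2$ | $\asymp(\log\log n)^{2-\nu}$ |
| Cauchy | $\sim(4/\pi^2)\log\log n$ |
| slash | $\sim2\{\log(n/K)/(\pi\log\log n)\}^{1/2}$ |

For $t_3$ errors the bound is asymptotically $3K/n$, which equals $E\|P\boldsymbol\varepsilon\|_n^2$, the variance of ordinary least squares. By comparison, the classical variance factor of median regression is $1/\{4f(0)^2\}=3\pi^2/16\approx1.85$.

### 4.2. Thin plate splines

The basis of [18] consists of the functions $\phi(\|\boldsymbol z-\boldsymbol\kappa_k\|)$. Here $2m>q$, and $\phi(r)=r^{2m-q}$ for odd $q$ and $\phi(r)=r^{2m-q}\log r$ for even $q$. Let $q\ge2$, and let the knots form a regular grid of mesh $\delta$ in $[0,1]^q$. Suppose that their number lies between two powers of $n$ with exponents in $(0,1)$. Let the $\boldsymbol z_i$ be i.i.d. with a density bounded above and below on the cube. Let $g$ be fixed, Lipschitz and nonconstant, and let the $\boldsymbol x_i$ be normal or bounded.

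Then Assumptions A hold with probability tending to one, for small $a$ and $T=g([0,1]^q)$.

*A1.* The function $\phi(\|\cdot\|)$ is a nonzero multiple of a fundamental solution of $\Delta^m$. Hence the basis functions with interior knots are linearly independent on the cube. A nonzero combination of basis functions and a constant is analytic off the knots, so its zero set is null. Thus $K\asymp\delta^{-q}$ almost surely.

*A2.* For $J\subset T$, the set $g^{-1}(J)$ contains the intersection of the cube with a ball of radius $c|J|$ centered in the cube. It therefore has probability at least $c'|J|^q$. Empirical frequencies of intervals have uniform error $O_P(n^{-1/2})$, so A2 holds with $\kappa=q$ and $a<1/(2q)$.

*A3.* Let $\|F\|_{C^1}\le1$. Set $F\circ g$ to zero within distance $2\rho$ of the boundary and mollify at scale $\rho$. The result $G$ is bounded by one, supported in the cube, and within $C\rho$ of $F\circ g$ outside a boundary layer of width $3\rho$. Moreover,
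$$G(\boldsymbol z)=c\int\phi(\|\boldsymbol z-\boldsymbol y\|)\,\Delta^mG(\boldsymbol y)\,d\boldsymbol y ,$$
and the integrand has Lipschitz constant $O(\rho^{-2m-1})$. Its Riemann sum over the knots lies in the span of the basis and has uniform error $O(\delta\rho^{-2m-1})$. The boundary layer contains a fraction $O_P(\rho)$ of the design. Taking $\rho=\delta^{1/(2m+2)}$ gives $\|(I-P)F(\boldsymbol t)\|_n=O_P(\rho^{1/2})$, uniformly in $F$.

So Theorem 3.1 applies to this basis whenever $H^3\log^2n=o(K)$. Theorem 3.2(i) applies as well if the grids are nested, $g$ is a fixed combination of basis functions, and $H$ is a small power of $n$.

We have not verified the leverage condition of Theorem 3.2(ii) for thin plate splines. All conditions of that theorem hold, for example, with $z_i=i/n$, $g(z)=z$, linear splines on $K\asymp n^{1/3}$ equispaced knots, and $H\asymp n^{1/10}$, since then $\ell=O(K/n)$.

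## 5. Discussion

Under Assumptions A and B, the variance left after the SIR step is at least a truncated second moment of the errors, whatever loss follows. For the error laws considered here, the variance reduction suggested in [18] therefore does not occur in this regime. Changing the number of directions, the slice boundaries or the loss cannot produce it.

The results have three limitations. First, they are asymptotic, and $\sigma_n^2$ diverges slowly. They do not contradict the simulations of [18], where $K/n$ is between $0.08$ and $0.41$, nor its fixed-$K$ theorems. Second, Assumption B excludes a fixed number of observations per slice. In that case $\mathcal W$ can be all of $\mathcal V$, and a lower bound would have to use the restriction to leading directions. Third, we do not cover regularized SIR, second-moment methods such as SAVE, or a nonlinear second-stage fit.

## Appendix

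Constants $c,C>0$ do not depend on $n$. Both families of densities are symmetric and satisfy
$$f(y)\asymp(1+|y|)^{-\nu-1},\qquad |f'(y)|\le\frac{Cf(y)}{1+|y|},\qquad |f^{(j)}|\le C_jf .$$
Hence $f(y-t)\le C(1+|t|)^{\nu+1}f(y)$ and $f*f\le Cf$. Since $u_h=f*h$, it follows that
$$\|u_h\|_{C^N(T')}\le C_N\|h\|_f,\qquad v_h(t)\asymp v_h(0)\quad(t\in T'). \tag{A.1}$$
For admissible $\boldsymbol b$ we have $\max_i|\tau_i-t_i|=O(n^{-1/2}\log^2n)$, so $\tau_i\in T'$ for large $n$. Also $c\le\sigma_n^2\le C\log n$. By (A.1) and A1, if $\|h\|_f=O(\sigma_n)$ then
$$\max_i|u_h(\tau_i)-u_h(t_i)|=o(\gamma^{1/2}). \tag{A.2}$$

### A.1. Three lemmas

Put $\|\psi\|_*^2=\int\psi^2/f$. This norm is dual to $\|\cdot\|_f$, and $\int|\psi|\le\|\psi\|_*$. The Cauchy–Schwarz inequality gives $(\psi_1*\psi_2)^2\le(f*f)\{(\psi_1^2/f)*(\psi_2^2/f)\}$. We thus obtain a convolution algebra of Beurling's type [3]:
$$\|\psi_1*\psi_2\|_*\le C\|\psi_1\|_*\|\psi_2\|_*,\qquad \|\psi*h\|_f\le C\|\psi\|_*\|h\|_f, \tag{A.3}$$
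where the second inequality follows by duality. These bounds justify the uses of Fubini's theorem below.

The function $\iota_M(y+t)-t-\iota_M(y)$ vanishes when $|y|\le M-|t|$, equals $-t$ when $|y|>M+|t|$, and is $O(M)$ in between. Therefore, uniformly over bounded $t$,
$$\|\iota_M(\cdot+t)-t-\iota_M\|_f^2=O(M^{1-\nu})=o(V(M)). \tag{A.4}$$
Finally, $V(\lambda M)/V(M)\to\lambda^{\max(2-\nu,0)}$ for each $\lambda>0$.

**Lemma A.1.** *Let $\nu\le2$, $\|\psi\|_*<\infty$ and $\int\psi=1$. As $M\to\infty$,*
$$\|\psi*\iota_M-\iota_M\|_f+\|\psi*(\iota_Mf)-\iota_Mf\|_*=o(V(M)^{1/2}).$$

*Proof.* Here $V(M)\to\infty$. Use (A.4) and $f(y+t)/f(y)=1+O(1/(1+|y|))$. They show that a bounded translation moves $\iota_M$ and $\iota_Mf$ by $o(V(M)^{1/2})$ in the respective norms. Minkowski's inequality gives the claim for compactly supported $\psi$. Such functions are dense, and $\|\iota_M\|_f=\|\iota_Mf\|_*=V(M)^{1/2}$, so (A.3) gives the general case. ∎

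**Lemma A.2.** *In each of the following cases, $k=k^\sharp*f$ for some $k^\sharp$ with $\|k^\sharp\|_*<\infty$.*

(i) *$f$ is Student, and $\hat k$ and all its derivatives are $O(e^{-r|\xi|})$ for some $r>\sqrt\nu$.*

(ii) *$f$ is slash, and $k$ is a centered normal density with variance greater than one.*

*Proof.* We must show that $\hat k/\hat f$ lies in the $L^2$ Sobolev space of order $(\nu+1)/2$. As this order exceeds $1/2$, the space is an algebra and is locally stable under smooth composition. It contains $\hat f$, because $\|f\|_*=1$. Moreover $\hat f>0$, because $f$ is a normal scale mixture. So $\hat k/\hat f$ lies in the space locally, and it remains to consider $|\xi|\ge1$.

In case (i), $\hat f(\xi)=c\,x^{\nu/2}\mathsf K_{\nu/2}(x)$, where $x=\sqrt\nu|\xi|$ and $\mathsf K$ is the modified Bessel function. Its standard asymptotics show that $1/\hat f$ and its derivatives are $O(e^{r'|\xi|})$ for every $r'>\sqrt\nu$.

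In case (ii), $\hat f(\xi)=e^{-\xi^2/2}-|\xi|\int_{|\xi|}^\infty e^{-w^2/2}dw$. Thus $\hat f\asymp\xi^{-2}e^{-\xi^2/2}$ and $|\hat f'|\le C|\xi|\hat f$.

In both cases the required derivatives of $\hat k/\hat f$ decay exponentially. ∎

**Lemma A.3.** *Let $\mu_n$ be probability measures on a fixed compact interval, with $\mu_n(J)\ge c_0|J|^\kappa$ for all subintervals of length at least $n^{-a}$. For every $\eta>0$ there is $N$ such that, for large $n$ and all $F\in C^N$,*
$$\|F\|_{C^1}\le n^\eta\|F\|_{L^2(\mu_n)}+n^{-1}\|F\|_{C^N}.$$

*Proof.* We may assume that $\|F\|_{C^N}<n\|F\|_{C^1}$. The Landau–Kolmogorov inequality $\|F\|_{C^1}\le C\|F\|_\infty^{1-1/N}\|F\|_{C^N}^{1/N}$ then gives $\|F\|_{C^1}\le Cn^{1/(N-1)}\|F\|_\infty$. Hence $|F|\ge\|F\|_\infty/2$ on an interval of length $cn^{-1/(N-1)}$. For large $N$ this yields
$$\|F\|_{C^1}\le Cn^{(1+\kappa/2)/(N-1)}\|F\|_{L^2(\mu_n)}.$$
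Choose $N$ so that the exponent is less than $\eta$. ∎

### A.2. Proof of Proposition 3.4(a)

Let $e(z)=\int h_n(y)f(y-z)\,dy-z$, and fix $\eta\in(0,1/4)$. We first prove that
$$\sup_{|x|\le(1-\eta)M_n}|e(x)|\to0. \tag{A.5}$$
We use the two-constants theorem [16]. Let $D$ be a strip or disc containing $T$, and let $\omega$ be the harmonic measure of $T$ in $D\setminus T$. If $F$ is analytic in $D$, with $\log|F|\le B_1$ in $D$ and $\log|F|\le-B_2$ on $T$, where $B_1,B_2\ge0$, then $\log|F|\le B_1-B_2\,\omega$.

*Student errors.* Choose $(1-\eta)\sqrt\nu<r'<r<\sqrt\nu$. In the strip $|\operatorname{Im}z|<r$ we have $|f(y-z)|\le Cf(y-\operatorname{Re}z)$. So $F(z)=e(z)/(z+2i\sqrt\nu)^{\nu+1}$ is analytic there and bounded by $C\sigma_n$. On $T$ it is at most $n^{-c}$ in modulus.

On the half-strip $\{x>A+1,\ |y|<r'\}$, compare $\omega(x+iy)$ with $c\,e^{-\pi x/(2r')}\cos(\pi y/(2r'))$, and argue likewise on the left. The maximum principle gives $\omega(x)\ge c\,e^{-\pi|x|/(2r')}$ for real $x$. Thus, for $|x|\le(1-\eta)M_n$,
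$$\log|e(x)|\le O(\log\log n)-c(\log n)^{1-(1-\eta)\sqrt\nu/r'}\to-\infty .$$

*Slash errors.* Write $M=M_n$, so that $M^2\log M\sim\log(1/\gamma)$. Since $f(z)=(2\pi)^{-1/2}\int_0^1se^{-s^2z^2/2}ds$, we have $|f(x+iy)|\le e^{y^2/2}f(x)$. Hence $F(z)=e(z)e^{z^2/4}$ is entire, with
$$|F(z)|\le C\sigma_n(1+|z|^2)e^{|z|^2/4}.$$
In the disc $|z|<M$ we may therefore take $B_1=(1/4+o(1))M^2$ and $B_2=(1/2-o(1))M^2\log M$.

Let $G(z)=\log|z+\sqrt{z^2-A^2}|-\log A$ be the Green function of the complement of $T$. Then $G(z)=\log(2|z|/A)+o(1)$ at infinity, and the maximum principle gives $\omega\ge1-G/\min_{|z|=M}G$. For $x=\zeta M$ with $|\zeta|\le1-\eta$, put $\bar\zeta=\max(|\zeta|,1/2)$. Uniformly in $\zeta$,
$$\omega(x)\ge(1-o(1))\frac{\log(1/\bar\zeta)}{\log M},$$
and hence
$$\log|e(x)|\le\frac{M^2}4\{1-\zeta^2+2\log\bar\zeta+o(1)\}.$$
The function $1-\zeta^2+2\log\bar\zeta$ is negative and bounded away from zero on this range. This proves (A.5).

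Now take any $s_n\in T'$, and put $\tilde h_n=h_n(s_n+\cdot)-u_{h_n}(s_n)$ and $M=(1-2\eta)M_n$. Then $\|\tilde h_n\|_f^2=v_{h_n}(s_n)$. By (A.5), $f*\tilde h_n(x)=x+o(1)$ uniformly on $|x|\le M$.

If $\nu\le2$, integrate this relation against $\iota_Mf$ and apply Lemma A.1 with $\psi=f$:
$$(1+o(1))V(M)=\int\tilde h_n\,\{f*(\iota_Mf)\}\le(1+o(1))\,v_{h_n}(s_n)^{1/2}\,V(M)^{1/2}.$$
Letting $\eta\to0$ proves the claim.

If $\nu>2$, the $\tilde h_n$ are bounded in $L^2(f)$. Let $\tilde h$ be a weak limit along a subsequence. Then $w(y)=\tilde h(y)-y$ lies in $L^2(f)$ and satisfies $f*w=0$. By Lemma A.2(i), $k*w=k^\sharp*(f*w)=0$ for every centered normal density $k$, so $w=0$. Weak lower semicontinuity of the norm gives $\liminf v_{h_n}(s_n)\ge E\varepsilon^2=\lim\sigma_n^2$. ∎

### A.3. Proof of Proposition 3.4(b)

For $\nu>2$ take $h_n(y)=y$. For $\nu\le2$ fix $\eta>0$. We construct $h_n$ with bias $o(\gamma^{1/2})$ on $T$ and $\|h_n-\iota_M\|_f=o(\sigma_n)$, where $M\sim(1+\eta)M_n$. Since $\|\iota_M-\iota_{M_n}\|_f^2=V(M)-V(M_n)$, letting $\eta\to0$ slowly then finishes the proof.

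*Student errors.* Let $M=(1+\eta)M_n$, and choose $\lambda$ with $(1+\eta)^{-1}<2\sqrt\nu\lambda/\pi<1$. Let $k$ be the density proportional to $\exp(-\cosh\lambda y)$. It decays doubly exponentially in every closed substrip of $|\operatorname{Im}z|<\pi/(2\lambda)$. Shifting the contour in its Fourier integral shows that Lemma A.2(i) applies.

Set $h_n=k^\sharp*\iota_M$. As $\int k^\sharp=1$, Lemma A.1 gives $\|h_n-\iota_M\|_f=o(\sigma_n)$. Also $u_{h_n}=k*\iota_M$, and $k$ is even. So, for $t\in T$,
$$|u_{h_n}(t)-t|=\Big|\int_{|y|>M}y\,k(t-y)\,dy\Big|\le C\exp(-ce^{\lambda M}).$$
This is $o(\gamma^{1/2})$, because $e^{\lambda M}$ is a power of $\log n$ with exponent greater than one.

*Slash errors.* Put $\alpha=1/\{4(1+\eta)\}$, $N=\lceil(1+\eta)M_n^2/4\rceil$ and $M=(N/\alpha)^{1/2}$. Define
$$\chi(z)=e^{-\alpha z^2}\sum_{j<N}\frac{(\alpha z^2)^j}{j!},\qquad U(z)=z\chi(z).$$
Since $N\log N\sim\frac12(1+\eta)\log(1/\gamma)$,
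$$\sup_{t\in T}|U(t)-t|\le A\frac{(\alpha A^2)^N}{N!}=o(\gamma^{1/2}).$$
Let $z=x+iy$, and let $\mathcal N$ be Poisson with mean $\alpha|z|^2$. Then
$$|\chi(z)|\le e^{2\alpha y^2}\Pr(\mathcal N<N),\qquad|1-\chi(z)|\le e^{2\alpha y^2}\Pr(\mathcal N\ge N). \tag{A.6}$$

Choose $s\in(1,1+\eta)$. Let $k$ be the $N(0,s)$ density, and let $G$ have density $k$. Since $4\alpha s<1$, the real function $w(x)=EU(x+iG)$ is well defined. The mean value property, applied to a rotation-invariant complex normal variable, gives $k*w=U$.

Let $p(x,y)$ be the second probability in (A.6) if $|x|\le M$, and the first otherwise. Since $E(x+iG)=x$,
$$|w(x)-\iota_M(x)|\le(1+|x|)\,\bar p(x),\qquad \bar p(x)=E\big[(1+|G|)e^{2\alpha G^2}p(x,G)\big].$$
The function $\bar p$ is bounded uniformly in $n$. Chebyshev's inequality and dominated convergence show that $\bar p(M\zeta)\to0$ for $|\zeta|\ne1$, and that $\bar p(M\zeta)\le C\zeta^{-2}$ for $|\zeta|\ge2$. Hence
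$$\|w-\iota_M\|_f^2\le CM\int\bar p(M\zeta)^2d\zeta=o(M)=o(\sigma_n^2).$$
Set $h_n=k^\sharp*w$, with $k^\sharp$ from Lemma A.2(ii). Then $u_{h_n}=U$. By (A.3) and Lemma A.1, $\|h_n-\iota_M\|_f=o(\sigma_n)$. ∎

### A.4. Proof of Proposition 3.3

Write $s^2=v_h(0)$. By (A.1), $\mathcal Q\ge cKs^2$. So it suffices to prove that, uniformly,
$$\|P\{h(\boldsymbol R(\boldsymbol b))-\boldsymbol t\}\|=\mathcal Q(h,\boldsymbol b)^{1/2}+o_P(\sqrt K)\,s. \tag{A.7}$$

*Step 1: the slices.* Half-spaces in $\mathbb R^{p+1}$ form a Vapnik–Chervonenkis class. Thus, uniformly over $\boldsymbol b$ and intervals $J$, the fraction of the $R_i(\boldsymbol b)$ in $J$ differs from its expectation by $O_P(\sqrt{\log n/n})$. This is $o_P(1/H)$, by Assumption B and $\ell\ge K/n$. With probability tending to one, therefore,
$$\int_Jf\ge\frac cH\ \text{ for every admissible slice},\qquad\int_Jf\le\frac CH\ \text{ for every balanced slice}. \tag{A.8}$$
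In particular, slices have length at least $c/H$, and their finite endpoints are bounded by $n^C$. The values $h_j$ of $h$ on the slices satisfy
$$\sum_j\Big(h_j-\int hf\Big)^2\le CHs^2. \tag{A.9}$$

*Step 2: a grid.* Restrict $\boldsymbol b$ and the endpoints to grids of mesh $n^{-3}$ covering the ranges above. Keep only the partitions into at most $2H$ slices that satisfy the lower bound in (A.8) with $c/2$ in place of $c$. There are at most $\exp(CH\log n)$ such configurations.

Fix a configuration and an $h$ with $s=1$. The variables $\xi_i=h(R_i(\boldsymbol b))-u_h(\tau_i)$ are independent and centered. They are bounded by $C\sqrt H$, by (A.9), and have variances $v_i=v_h(\tau_i)\asymp1$.

We use Talagrand's inequality in the form of Klein and Rio [9, Theorems 1.1 and 1.2]. Let $Z$ be a countable supremum of sums of independent centered variables. If the summands are bounded by $B$ and each sum has variance at most $\Sigma$, then
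$$\Pr(|Z-EZ|>y)\le2\exp\Big(-\frac{y^2}{2\Sigma+4B\,EZ+3By}\Big).$$

Let $Q$ be the projection onto a fixed subspace of $\mathcal V$. Then $Z=\|Q\boldsymbol\xi\|$ is the supremum of $\boldsymbol w^T\boldsymbol\xi$ over unit vectors in that subspace, and these satisfy $|w_i|\le\sqrt\ell$. So we may take $B=C\sqrt{\ell H}$ and $\Sigma=C$, and $EZ\le C\sqrt K$. Integrating the tail bound gives $\operatorname{Var}Z=o(K)$, while $EZ^2=\sum_iQ_{ii}v_i$. Hence, for each $\eta>0$ and large $n$,
$$\Pr\Big(\Big|\|Q\boldsymbol\xi\|-\Big(\sum_iQ_{ii}v_i\Big)^{1/2}\Big|>\eta\sqrt K\Big)\le2\exp\Big(-c_\eta\min\Big\{K,\sqrt{\frac K{\ell H}}\Big\}\Big).$$
By Assumption B, the minimum is of larger order than $H\log n$.

Apply this with $Q=P$ and with $Q=P_E$. Here $E$ is spanned by $P\boldsymbol t$ and all vectors $Pu_h(\boldsymbol\tau)$ of the configuration, so $\dim E\le2H+1=o(K)$. Take a union bound over the configurations and over an $n^{-2}$-net of $\{h:s=1\}$ modulo constants. This net also has size at most $\exp(CH\log n)$.

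The vector $\boldsymbol\xi$ is linear in $h$, with $\|\boldsymbol\xi\|\le C\sqrt{nH}\,s$, and $(\sum_iP_{ii}v_i)^{1/2}$ is a seminorm in $h$ bounded by $C\sqrt K\,s$. So the bounds extend from the net to all $h$:
$$\|P\boldsymbol\xi\|=\Big(\sum_iP_{ii}v_i\Big)^{1/2}+o_P(\sqrt K)\,s,\qquad\|P_E\boldsymbol\xi\|=o_P(\sqrt K)\,s .$$
Since $P\{u_h(\boldsymbol\tau)-\boldsymbol t\}\in E$, Pythagoras' theorem gives (A.7) on the grid.

*Step 3: rounding.* Fix a grid slope $\boldsymbol b'$ and a grid point $y$. The probability that at least $m_0$ of the $R_i(\boldsymbol b')$ lie within $n^{-2}$ of $y$ is at most $(C/n)^{m_0}$. There are polynomially many pairs $(\boldsymbol b',y)$. So, for a large constant $m_0$, with probability tending to one this happens for none of them.

Round an admissible $(\boldsymbol b,\mathcal S)$ to $(\boldsymbol b',\mathcal S')$, and let $h'$ take the values $h_j$ on the rounded slices. The difference $D_i=h(R_i(\boldsymbol b))-h'(R_i(\boldsymbol b'))$ vanishes unless $R_i(\boldsymbol b')$ is within $n^{-2}$ of an endpoint of $\mathcal S'$. In that case $|D_i|$ is at most the jump of $h'$ at that endpoint.

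By (A.9), $\|\boldsymbol D\|^2\le Cm_0Hs^2$. With the two configurations held fixed, we also have $ED_i^2\le CHs^2n^{-2}$. Rounding thus changes both the left side of (A.7) and $\mathcal Q^{1/2}$ by $O(\sqrt H)s=o(\sqrt K)s$, and it changes $s$ by a factor $1+o(1)$. This proves (A.7). ∎

### A.5. Proof of Theorem 3.1

Work on events of probability tending to one on which Proposition 3.3 holds with a deterministic $o(1)$. Suppose that, along a subsequence, there are admissible pairs and step functions $h=h_n$ with
$$\|Ph(\boldsymbol R(\boldsymbol b))-\boldsymbol t\|^2\le(1-\eta)K\sigma_n^2 .$$
Applying $P$ does not increase the norm, so for large $n$
$$\mathcal Q(h,\boldsymbol b)\le(1-\eta/2)K\sigma_n^2. \tag{A.10}$$

By (A.1) and $\sum_iP_{ii}=K$, we have $v_h(0)=O(\sigma_n^2)$. Since $\mathbf 1\in\mathcal V$, (A.10) shows that the average of $u_h(\tau_i)-t_i$ is $o(1)$. Also $|u_h(\tau_i)-\int hf|\le Cv_h(0)^{1/2}$. Together these give $\|h\|_f=O(\sigma_n)$.

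Put $e(t)=u_h(t)-t$ on $T$. By (A.1), (A.2) and (A.10),
$$\|e\|_{C^N}=O(\sigma_n)\ \text{ for each }N,\qquad\|Pe(\boldsymbol t)\|_n=O(\gamma^{1/2}\sigma_n).$$
By A2, Lemma A.3 applies to the empirical distribution of the $t_i$. Combined with A3, it gives, for any $\eta'\in(0,a)$,
$$\|e\|_{C^1}\le n^{\eta'}\big\{\|Pe(\boldsymbol t)\|_n+n^{-a}\|e\|_{C^1}\big\}+O(\sigma_n/n).$$
Thus $\sup_T|e|=O(n^{\eta'}\gamma^{1/2}\sigma_n)$ for every such $\eta'$. By A1 this means $\sup_T|e|\le\gamma^{1/2-o(1)}$.

Proposition 3.4(a) now gives $\sum_iP_{ii}v_h(\tau_i)\ge(1-o(1))K\sigma_n^2$, which contradicts (A.10). ∎

### A.6. Proof of Theorem 3.2

(i) By Theorem 3.1, only the upper bound is needed. We replace the function $h_n$ of Proposition 3.4(b) by a step function without spoiling its bias. Work on the event (A.8). All estimates below are uniform over balanced pairs.

Put $y=\tan\vartheta$. The measure $f(y)dy$ has density of order $(\cos\vartheta)^{\nu-1}$ on $[-\pi/2,\pi/2]$. It therefore satisfies the hypothesis of Lemma A.3 with $\kappa=\max(\nu,1)$. By (A.8) and $H\ge n^a$, every slice has $\vartheta$-length at most $n^{-c_1}$, for some $c_1>0$.

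Let $\Pi$ be the projection in $L^2(f)$ onto functions that are constant on slices. The slices meeting $[-M_n,M_n]$ have length $O(M_n^2n^{-c_1})$, and the two containing $\pm M_n$ have mass $O(1/H)$. Thus $\|(1-\Pi)\iota_{M_n}\|_f\to0$. So $h^\perp=(1-\Pi)h_n$ satisfies $\|h^\perp\|_f=o(\sigma_n)$.

For a signed measure $\mu$ on $T$ with total variation $|\mu|$, put
$$F_\mu(y)=\int\frac{f(y-t)}{f(y)}\,\mu(dt).$$
The explicit forms of $f$ show that $f(\tan\vartheta-t)/f(\tan\vartheta)$ is smooth on $[-\pi/2,\pi/2]\times T$. So $\|F_\mu\|_{C^N}\le C_N|\mu|$ in the variable $\vartheta$. Lemma A.3 gives
$$\|(1-\Pi)F_\mu\|_f\le n^{-c_1}\|F_\mu\|_{C^1}\le n^{-c_1/2}\|F_\mu\|_f+Cn^{-1-c_1}|\mu| .$$
For large $n$ it follows that $\|(1-\Pi)F_\mu\|_f\le\|\Pi F_\mu\|_f+|\mu|/n$. Hence
$$\int u_{h^\perp}\,d\mu=\int h^\perp\{(1-\Pi)F_\mu\}f\le\|h^\perp\|_f\big(\|\Pi F_\mu\|_f+|\mu|/n\big).$$
The right side is the support function, evaluated at $\mu$, of the closed convex set
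$$\big\{u_{h^\circ}+w:\ h^\circ=\Pi h^\circ,\ \|h^\circ\|_f\le\|h^\perp\|_f,\ \|w\|_\infty\le\|h^\perp\|_f/n\big\}\subset C(T).$$
By the Hahn–Banach theorem, $u_{h^\perp}$ belongs to this set. With the corresponding $h^\circ$, the step function $\bar h=\Pi h_n+h^\circ$ satisfies
$$\sup_{t\in T}|u_{\bar h}(t)-t|=o(\gamma^{1/2}),\qquad\|\bar h-\iota_{M_n}\|_f=o(\sigma_n).$$

By (A.2), the first term of $\mathcal Q(\bar h,\boldsymbol b)$ is $o(K)$. By (A.4), uniformly on $T'$,
$$v_{\bar h}(t)\le\|\bar h(\cdot+t)-t\|_f^2=(1+o(1))\sigma_n^2 .$$
So $\mathcal Q(\bar h,\boldsymbol b)\le(1+o(1))K\sigma_n^2$. Since $P\boldsymbol t=\boldsymbol t$, Proposition 3.3 proves (i).

(ii) For $\boldsymbol w\in\mathcal V$ put $\boldsymbol v=\boldsymbol w-\boldsymbol\tau$. Up to a term not depending on $\boldsymbol w$, the objective function is
$$\mathcal L(\boldsymbol v)=\sum_i\big(|\varepsilon_i-v_i|-|\varepsilon_i|\big).$$
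Let $\sqrt K\le r=O(\sqrt K\sigma_n)$. Consider all $\boldsymbol w\in\mathcal V$ with $\|\boldsymbol w-\boldsymbol t\|\le r$ and all admissible $\boldsymbol b$. Then $\max_i|v_i|\le\sqrt\ell\,r+o(1)=o(1)$, and $\|\boldsymbol t-\boldsymbol\tau\|=o(r)$. Since $E(|\varepsilon-x|-|\varepsilon|)\sim f(0)x^2$ as $x\to0$,
$$E\mathcal L(\boldsymbol v)=f(0)\|\boldsymbol w-\boldsymbol t\|^2+o(r^2).$$

The vectors $\boldsymbol v$ lie in a ball of radius $2r$ in a fixed space of dimension at most $K+p$. The summands of $\mathcal L$ are 1-Lipschitz in $v_i$ and vanish at zero. Symmetrization and the contraction inequality [10, Theorem 4.12] give $E\sup|\mathcal L-E\mathcal L|\le Cr\sqrt K$. Thus, uniformly,
$$\mathcal L(\boldsymbol v)=f(0)\|\boldsymbol w-\boldsymbol t\|^2+o(r^2)+O_P(r\sqrt K). \tag{A.11}$$

First take $r=2\sqrt K\sigma_n$. As $\sigma_n\to\infty$, the remainder in (A.11) is $o_P(r^2)$. By (i), $\mathcal W(\boldsymbol b,\mathcal S)$ contains a point at distance $(1+o_P(1))r/2$ from $\boldsymbol t$. By convexity and (A.11), every minimizer over $\mathcal W(\boldsymbol b,\mathcal S)$ lies within $(1+o_P(1))r/2$ of $\boldsymbol t$. Theorem 3.1 gives the reverse inequality, which proves the claim for $\hat{\boldsymbol g}$.

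Next take $r=C'\sqrt K$ with $C'$ large, and compare with $\boldsymbol w=\boldsymbol t$. The same argument gives $\|\tilde{\boldsymbol g}-\boldsymbol t\|=O_P(\sqrt K)$. ∎
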